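# When Adaptive Data Augmentation Increases Test Error for Every Estimator, and How to Limit It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study well-specified linear regression in which an i.i.d. training set is pooled with extra examples. Every extra target is drawn from the true conditional distribution, but the extra inputs may depend on the targets seen so far. We prove that such data can raise the test error of *every* estimator by a polynomial factor, even when the input distribution is known. For Gaussian inputs with a long flat covariance tail, as in benign overfitting, $O(n)$ extra examples can raise the optimal error from $O(1/n)$ to $n^{-1/2}$, up to logarithmic factors. We then give a convex estimator that matches this lower bound up to logarithmic factors and uses no unlabeled data. For polynomially decaying spectra, it nearly retains the optimal rate of the unaugmented problem.

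## 1 Introduction

Training sets are often enlarged by looking at the current data and choosing what to add next. Adversarial training and hard example mining both work this way. If every added target comes from the correct distribution, how much can be lost?

Anonymous (n.d.) showed that correctly labeled extra data can increase the test error of minimum norm interpolation; see also Raghunathan et al. (2020). They attribute the increase to the inductive bias of that estimator. They remove it with X-regularization, which uses unlabeled data together with a model fitted to the original examples alone. Their analysis treats the extra inputs as fixed, and their guarantee assumes noiseless targets.

This leaves open whether a better estimator, given enough unlabeled data, could train on the pooled examples without loss. We answer this in their linear model, with noisy targets and iteratively chosen inputs.

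First, we show that the loss can be unavoidable (Section 4). Let $\sigma^2$ be the noise variance, let $B$ bound the parameter norm, and let $\tau_k^2$ be the sum of the covariance eigenvalues after the $k$-th. When this tail has large effective rank, every estimator can be forced to have error about $\sigma B\tau_k/\sqrt n$. Exact knowledge of the input distribution does not help. The loss comes from adaptivity: in our main example, inputs chosen without seeing targets leave the rate at $1/n$ (Section 5).

Second, we introduce the *consensus estimator* (Section 6). Up to logarithmic factors, its test error under any augmentation is at most
$$\frac{\sigma^2k}{n}+\frac{\sigma B\tau_k}{\sqrt n}+\frac{B^2\tau_k^2}{n}.$$
This follows from a guarantee that holds for all subsets of the pool at once. The error on a subset is controlled by the information gain of that subset alone, and the rest of the pool enters through one logarithmic factor.

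## 2 Related Work

**Correct data that hurts.** Our model is a noisy regression version of the monotone adversary of Larsen et al. (2026), who add correctly labeled points to a sample and then shuffle it. For noiseless binary classification, they show that empirical risk minimization loses at most a logarithmic factor. Johny (2026) studies when that factor can be avoided. Moitra et al. (2016) showed that apparently helpful changes can move an information-theoretic threshold in community detection. Ma et al. (2023) treat kernel regression under i.i.d. covariate shift.

**Regression with adaptive designs.** Lai & Wei (1982) showed that adaptivity can make least squares inconsistent. The standard upper bound depends on the log-determinant of the whole design (Abbasi-Yadkori et al., 2011), which the extra inputs can make arbitrarily large in high dimension. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) prove lower bounds relative to the realized Gram matrix. Our lower bound must meet a further constraint, since the pool always contains an i.i.d. sample that would give a fast rate on its own.

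**Techniques.** Our upper bound uses mixture martingales (Robbins, 1970), a PAC-Bayesian change of measure (Catoni, 2007) and the small-ball method (Mendelson, 2015). The function we use to combine predictions is the minmod limiter from numerical analysis. The idea that later inputs can sort earlier random outcomes appears in Ben-Eliezer & Yogev (2020).

## 3 Setup

### 3.1 Well-specified linear regression

Targets follow $y=x^\top\theta^\star+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\|\theta^\star\|\le B$. Test inputs are drawn from $P_{\mathsf x}$ on $\mathbb R^d$. The test error of a predictor is
$$R(f)=\mathbb E_{P_{\mathsf x}}\big(f(x)-x^\top\theta^\star\big)^2,$$
and we write $R(\theta)$ when $f(x)=x^\top\theta$.

We work in an eigenbasis of $\Sigma=\mathbb E\,xx^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The trace and effective rank of the tail are
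$$\tau_k^2=\sum_{j>k}\lambda_j,\qquad \rho_k=\frac{\tau_k^4}{\sum_{j>k}\lambda_j^2}.$$

### 3.2 Adaptive augmentation

We first draw $n$ *standard* examples with i.i.d. inputs from $P_{\mathsf x}$. An *augmenter* then adds a bounded number of *extra* inputs, one at a time. It may be randomized, may know $P_{\mathsf x}$ and $\theta^\star$, and sees all earlier inputs and targets. Each extra input receives a target from the model above, with fresh noise. The augmenter cannot delete or relabel anything.

An *estimator* receives the *pool*, which is the unordered multiset of all examples. Like the augmented interpolant of Anonymous (n.d.), it is not told which examples are standard.

## 4 When Augmentation Increases Test Error

### 4.1 A simple problem where ridge regression fails

Let $\hat\theta_\lambda$ minimize $\sum_t(y_t-x_t^\top\theta)^2+\lambda\|\theta\|^2$ over the pool.

**Proposition 1.** *Let $\sigma=B=1$, $d=n^6+2$ and $\theta^\star=e_2$, and let $P_{\mathsf x}$ be uniform on $\{e_1,e_2\}$. Some augmenter adds at most $2n^6$ inputs of norm at most $\sqrt2$ so that, with probability tending to one,*
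$$\inf_{\lambda>0}R(\hat\theta_\lambda)\ge 1/5.$$

The proof is in Appendix A. The augmenter uses later inputs to increase the weight of earlier examples whose noise was positive. This particular failure can be repaired: the estimator of Section 6 has error $O(\log^2 n/n)$ on the same pool.

### 4.2 A lower bound for every estimator

**Theorem 1.** *There are absolute constants $c,n_0>0$ for which the following holds. Let $n\ge n_0$, $P_{\mathsf x}=\mathcal N(0,\Sigma)$ and $1\le k<d$. Put $b=B\tau_k/\sigma$, and assume*
$$n^{-1/2}\le b\le\frac{\sqrt n}{9\log n},\qquad \rho_k\ge200\,n\max(1,b^4).$$
*Consider any estimator. It may be randomized, may know $\Sigma,\sigma,B$, and may output a nonlinear predictor $\hat f$. Then there are $\|\theta^\star\|\le B$ and an augmenter such that, with probability at least $0.4$,*
$$R(\hat f)\ge c\,\min\Big\{\frac{\sigma B\tau_k}{\sqrt n\,\log n},\ B^2\lambda_1\Big\}.$$
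*The augmenter adds at most $10n\max(1,b^2)$ inputs, each of squared norm at most $n^4\operatorname{tr}\Sigma$.*

The second term in the minimum is needed because the zero predictor has error at most $B^2\lambda_1$. For bounded $b$, the rank assumption is implied by the condition $\rho_k\gg n$ that Bartlett et al. (2020) require for benign overfitting.

The proof is in Appendix B. It builds two worlds with nearly the same pool, in which the slopes along the standardized first coordinate are $0$ and $r$.

For intuition, take $\sigma=1$ and ignore logarithms. Removing about $nr$ well-chosen examples from a sample of size $n$ changes its apparent slope by $r$. The second world explains the removed examples as members of another group, whose slope is slightly smaller because of a correlation in the tail coordinates. That group passes examples to a third, and so on through about $1/r$ groups. The whole chain needs a parameter of squared norm about $nr^4/\tau_k^2$, which permits $r^2\approx B\tau_k/\sqrt n$.

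The main difficulty is that both worlds must choose each input before seeing its target, although they disagree about which group it belongs to. Lemma 2 gives a covariance structure that allows this.

## 5 Effect of Adaptivity

Consider the problem
$$P_{\mathsf x}=\mathcal N(0,\Sigma),\quad \Sigma=\operatorname{diag}(1,\,I_D/D),\quad D=200n,\quad\sigma=B=1. \tag{1}$$
Call an augmenter *target-blind* if it never looks at a target. It may still use $\theta^\star$ and the standard inputs.

**Proposition 2.** *In problem (1) with $n\ge3$, keep the first coordinate of the ridge estimate with $\lambda=1$ and set the others to zero. Against every target-blind augmenter, this estimator has $\mathbb E R\le 2/(n-2)+1/D$.*

The proof is in Appendix C. Theorem 1 applies to (1) with $k=1$ and $b=1$. Hence $10n$ adaptively chosen examples multiply the best achievable error by at least a constant times $\sqrt n/\log n$, while any number of target-blind examples leaves it at $O(1/n)$.

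## 6 Limiting the Increase in Test Error

### 6.1 The consensus estimator

Given vectors $w=(w_1,\dots,w_K)$, define
$$F_w(x)=\text{the point of }\big[\min_i x^\top w_i,\ \max_i x^\top w_i\big]\text{ closest to }0.$$
Thus $F_w(x)=0$ unless all $K$ linear predictions agree in sign.

Define a prior $\Pi$ as follows. Draw integers $K\ge1$ and $j\ge0$ with probability $2^{-K-j-1}$, and then draw $w_1,\dots,w_K$ independently from $\mathcal N(0,2^{-j}B^2I)$. Set
$$Z(\theta)=\mathbb E_{w\sim\Pi}\exp\Big(\frac1{\sigma^2}\sum_t\Big[F_w(x_t)(y_t-x_t^\top\theta)-\tfrac12F_w(x_t)^2\Big]\Big),\qquad \hat\theta_{\rm con}\in\operatorname*{argmin}_{\|\theta\|\le B}Z(\theta).$$

The function $Z$ is finite and convex. It is the average likelihood ratio in favor of adding a correction $F_w$ to the model $\theta$. Requiring agreement in sign lets a correction act on one part of the pool while almost vanishing on inputs about which that part says little.

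For a subset $S$ of the pool, let $V_S=\sum_{t\in S}x_tx_t^\top$. Let
$$K_\star=\Big\lceil\log_2\Big(2+\frac{2B^2}{\sigma^2}\sum_t\|x_t\|^2\Big)\Big\rceil,$$
where the sum runs over the whole pool.

**Theorem 2.** *For every $P_{\mathsf x}$, $\|\theta^\star\|\le B$ and augmenter, the following holds with probability at least $1-\delta$. For all subsets $S$ of the pool and all $\lambda\ge\sigma^2/B^2$,*
$$\sum_{t\in S}\big(x_t^\top(\hat\theta_{\rm con}-\theta^\star)\big)^2\le40K_\star\lambda B^2+4K_\star\sigma^2\log\det\Big(I+\frac{V_S}\lambda\Big)+8\sigma^2\log\frac1\delta .$$

Taking $S$ to be the standard examples gives a bound on test error.

**Corollary 1.** *Suppose $\mathbb E(x^\top v)^4\le\kappa(v^\top\Sigma v)^2$ for all $v$, as holds for Gaussians with $\kappa=3$. There are $c_\kappa,C_\kappa>0$ such that, for each $1\le k\le \min(d,c_\kappa n)$ and every augmenter, with probability at least $1-C_\kappa/n$,*
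$$R(\hat\theta_{\rm con})\le C_\kappa\Big[\bar K^2\,\frac{\sigma^2k}n+\bar K\,\frac{\sigma B\tau_k}{\sqrt n}+\frac{B^2\tau_k^2}n\Big],\qquad\bar K=K_\star+\log n.$$

Both proofs are in Appendix D.

### 6.2 Consequences

Suppose that $B/\sigma$, the pool size and the input norms are polynomial in $n$, so that $\bar K=O(\log n)$.

**Flat tails.** Under the assumptions of Theorem 1, the third term of Corollary 1 is at most the second. If also $k\le c_\kappa n$ and $\sigma^2k/n\le\sigma B\tau_k/\sqrt n\le B^2\lambda_1$, the optimal error is therefore $\sigma B\tau_k/\sqrt n$ up to logarithmic factors, with or without unlabeled data. In problem (1), it lies between constant multiples of $1/(\sqrt n\log n)$ and $\log n/\sqrt n$.

**Decaying spectra.** Let the inputs be Gaussian with $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$, and fix $\sigma$ and $B$. Taking $k\asymp n^{1/(\alpha+1)}$ gives error $O(n^{-\alpha/(\alpha+1)}\log^2n)$. The minimax rate without augmentation is $n^{-\alpha/(\alpha+1)}$ (Cai & Yuan, 2012), so here augmentation costs at most logarithmic factors.

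**Benefits of the extra data.** The proof of Corollary 1 applies to any i.i.d. sample of inputs within the pool. If the pool also contains a sample from a shifted distribution satisfying the moment condition, the same estimate obeys the corresponding bound on that distribution.

## 7 Discussion

**Unlabeled data.** X-regularization uses both the input covariance and the identity of the standard examples. Theorem 1 shows that the first cannot replace the second. In problem (1), an estimator that knows which examples are standard attains $O(1/n)$ by ignoring the rest, while one that knows only $P_{\mathsf x}$ cannot.

**Uniform convergence.** The expression $\sigma^2k/n+\sigma B\tau_k/\sqrt n$ has the form of the classical local Rademacher bound (Bartlett et al., 2005). For i.i.d. data with a flat tail, that bound is far from optimal. Under adaptive augmentation it becomes the correct rate.

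**Limitations.** The augmenter in Theorem 1 is a worst-case one, and we do not claim that projected gradient training attains the lower bound. Our bounds differ by logarithmic factors, and they do not determine the rate for every spectrum. In particular, flat tails of effective rank below $n$ remain open. Finally, $Z$ is a high-dimensional integral, and we give no polynomial-time method for minimizing it.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript, n.d.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

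T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. *JASA*, 2012.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

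C. Ma, R. Pathak, and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 2023.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.

A. Moitra, W. Perry, and A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*, 2020.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

## A Proof of Proposition 1

Let $M=n^6$ and $s=1/(3n^2)$. The augmenter first adds $se_1+e_{i+2}$ for $i=1,\dots,M$. For each of these that receives a positive target, it then adds $e_{i+2}$.

Let $S$ be the sum of the first-round targets and $S'$ the sum of the second-round targets. Let $M_+$ and $S_+$ be the number and sum of the positive first-round targets. Let $n_1$ and $Y_1$ be the number and target sum of the standard examples at $e_1$.

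Minimizing over coordinates $3,\dots,d$ gives each first-round example weight $w_+=\frac{\lambda+1}{\lambda+2}$ if its target is positive, and $w_-=\frac\lambda{\lambda+1}$ otherwise. Hence
$$(\hat\theta_\lambda)_1=\frac{Y_1+s\big[w_-S+(w_+-w_-)S_+-S'/(\lambda+2)\big]}{n_1+\lambda+s^2\big[w_+M_++w_-(M-M_+)\big]}.$$
Here $Y_1=O_P(\sqrt n)$, both $S$ and $S'$ are $O_P(\sqrt M)$, and $S_+=(1+o_P(1))M/\sqrt{2\pi}$.

For $\lambda\le n$ we have $w_+-w_-\ge(n+2)^{-2}$. Uniformly over these $\lambda$, the numerator is at least $(1-o_P(1))n^2/(3\sqrt{2\pi})$ and the denominator is at most $2n+n^2/9$. Thus $(\hat\theta_\lambda)_1\ge1$ and $R\ge1/2$, with probability tending to one.

For $\lambda\ge n$, only the $n/2+O_P(\sqrt n)$ standard examples at $e_2$ affect the second coordinate. So $(\hat\theta_\lambda)_2\le1/3+o_P(1)$ uniformly, and $R\ge2/9-o_P(1)$. ∎

## B Proof of Theorem 1

Rescale so that $\sigma=1$. Write $\tau=\tau_k$, $\rho=\rho_k$ and $\Lambda=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_d)$. For an input $x$, let $a=x_1/\sqrt{\lambda_1}$, and let the *tail* $g$ be its last $d-k$ coordinates. All $o(1)$ terms are uniform over the permitted parameters.

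Let $Y=3\sqrt{\log n}$ and $L_0=(n/b^2)^{1/4}/Y$. The assumption on $b$ gives $1\le L_0\le\sqrt n/Y$. Let $L$ be the smallest even integer with $L\ge L_0$, so that $L\le3L_0$. Set
$$r=\min\Big\{\frac1{20LY^2},\ B\sqrt{\lambda_1/2}\Big\},\qquad T=\lceil10n\max(1,b^2)\rceil,\qquad\omega=\frac n{TL}.$$
Then $T\le n^2$ for large $n$, and
$$L^2Y^2\le9n,\qquad L^4Y^4\ge\frac n{b^2},\qquad\frac b{3600Y^2\sqrt n}\le\frac1{(20LY^2)^2}\le\frac b{400Y^2\sqrt n}. \tag{2}$$

### B.1 Two ways to group the targets

There are levels $j=0,\dots,L$, with slopes $z_j=r(1-2j/L)$ and probabilities $\nu_j$. Put $\nu_0=\nu_L=2n/T$ and $\nu_j=\omega$ for $j\notin\{0,L/2,L\}$. These sum to at most $5n/T\le1/2$. The remaining mass goes to level $L/2$, whose slope is zero.

Define
$$\psi_a=\sum_j\nu_j\,\mathcal N(az_j,1),\qquad \ell_j=e^{az_jy-a^2z_j^2/2},$$
$$C_j=\sum_{i\le j}\nu_i,\qquad C_j(a,y)=\frac{\sum_{i\le j}\nu_i\ell_i}{\sum_i\nu_i\ell_i}.$$
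Put $\bar C_j=C_j+\omega/2$ for $j<L$, and $\bar C_L=1$.

A *slot* is a tuple $(a,y,p,q,u)$ generated as follows. Draw $a\sim\mathcal N(0,1)$ and $y\sim\psi_a$. Draw $\zeta$ and a *stamp* $u$ independently and uniformly from $[0,1]$. Set
$$p=\min\{j:\zeta\le\bar C_j\},\qquad q=\min\{j:\zeta\le C_j(a,y)\}.$$
This law has two descriptions, the second by Bayes' rule.

1. The variables $a,p,u$ are independent, and given them $y\sim\psi_a$.
2. The variables $a,q,u$ are independent, $q\sim\nu$, and given them $y\sim\mathcal N(az_q,1)$.

A slot with $p=j$ and $q=j+1$ is a *mover at level $j$*. A *script* consists of $T$ independent slots. It is *good* if:

- (G1) at least $n$ slots have $q=0$;
- (G2) every slot has $|a|,|y|\le Y$;
- (G3) at each level, the sum of $a^2$ over the movers is at most $9n/L$.

**Lemma 1.** *Every slot with $|a|,|y|\le Y$ has $q\in\{p,p+1\}$. A script is good with probability $1-o(1)$.*

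*Proof.* If $|a|,|y|\le Y$, then $|\log\ell_j|\le rY^2(1+r/2)$. Since $rY^2\le1/(20L)$ and $r\le1/40$, we get $|\ell_j-1|\le1/(15L)$. Also $\ell_{L/2}=1$. Therefore
$$\Delta:=\sum_j\nu_j|\ell_j-1|\le\omega/3.$$
The total variation distance between $\nu$ and its reweighting by $\ell$ is at most $\Delta/(1-\Delta)\le\omega/2$. Thus $|C_j(a,y)-C_j|\le\omega/2$. As every $\nu_j\ge\omega$,
$$C_j(a,y)\le\bar C_j\le C_{j+1}(a,y)\qquad(j<L).$$
This gives $q\in\{p,p+1\}$. Given such $(a,y)$, the slot is a mover at level $j$ with probability $\bar C_j-C_j(a,y)\le\omega$.

The number of slots with $q=0$ is binomial with mean $2n$, so (G1) fails with probability $o(1)$. Condition (G2) fails with probability at most $4Te^{-(Y-1)^2/2}=o(1)$.

Restricted to slots with $|a|,|y|\le Y$, each sum in (G3) has mean at most $n/L$ and variance at most $3n/L$. Chebyshev's inequality and a union bound over levels give failure probability at most $3L^2/(64n)$, which is $o(1)$ by (2). ∎

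### B.2 A covariance that can be generated in two orders

Fix a good script, and let $J=18n/L$. We work in the orthogonal sum of $L$ copies of $L^2[0,J]$, numbered $0,\dots,L-1$, together with one private unit vector for each slot.

Let $s_j(u)$ be the sum of $a^2$ over the movers at level $j$ with stamp less than $u$. By (G3), $s_j(u)\le J/2$. In copy $j$, define
$$m_j(u)=\frac{\mathbf 1_{[s_j(u),J]}}{J-s_j(u)}.$$
If slot $t$ is a mover at level $j$, define, in copy $j$,
$$f_t=\frac1{a_t}\mathbf 1_{[s_j(u_t),\,s_j(u_t)+a_t^2]}.$$
Otherwise let $f_t$ be its private vector. The intervals of distinct movers in a copy overlap only at endpoints, so the $f_t$ are orthonormal. Put
$$h_t=f_t+a_t\sum_{j<p_t}m_j(u_t),$$
and let $h_0$ be the constant function $1$ in every copy. By (G2) and (2),
$$\|h_0\|^2=18n,\qquad\langle h_0,h_t\rangle=a_tq_t,\qquad\|h_t\|^2\le1+2LY^2/J\le2 .$$

Define a matrix $\Gamma$ indexed by $0,1,\dots,T$ as follows. Set $\Gamma_{tt}=1$ for $t\ge1$, and $\Gamma_{st}=\frac12\langle h_s,h_t\rangle$ for every other entry. It is half a Gram matrix plus a nonnegative diagonal, so it is positive semidefinite. Moreover,
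$$\Gamma_{00}=9n,\qquad\Gamma_{0t}=a_tq_t/2. \tag{3}$$

**Lemma 2.** *Order the slots lexicographically by $(p,u)$ or by $(q,u)$. Call the level used in the ordering the known level. In either order, the entries $\Gamma_{st}$ between slot $t$ and earlier slots $s$ are determined by the earlier slots, $a_t$, $u_t$ and the known level of $t$. They can be computed by treating $t$ as a non-mover at its known level.*

*Proof.* In the order $(p,u)$, the sum $\sum_{j<p_t}m_j(u_t)$ is determined by slots of lower level. The vector $f_t$ is orthogonal to every earlier $h_s$, whether or not $t$ is a mover. Each earlier $h_s$ is itself determined by slots no later than $s$. This proves the first case.

In the order $(q,u)$, a slot with $q_t=0$ is a non-mover, so suppose $q_t=j+1$. All movers at levels below $j$ are earlier than $t$. So are the movers at level $j$ with smaller stamps. Hence the earlier vectors and $m_0(u_t),\dots,m_j(u_t)$ are determined.

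Write $v=s_j(u_t)$. Apart from the common term $a_t\sum_{i<j}m_i(u_t)$, the two possible values of $h_t$ are
$$\frac{\mathbf 1_{[v,v+a_t^2]}}{a_t}\quad\text{(mover)},\qquad\frac{a_t\mathbf 1_{[v,J]}}{J-v}+\text{a private vector}\quad\text{(non-mover)}.$$
Both functions lie in copy $j$, are supported on $[v,J]$, and have integral $a_t$.

In copy $j$, every earlier $h_s$ is constant almost everywhere on $[v,J]$. Indeed, its component in that copy is zero, or is supported on $[0,v]$, or is a multiple of $\mathbf 1_{[v',J]}$ with $v'\le v$. It is also orthogonal to the private vector of $t$. The two possibilities therefore give the same inner product with $h_s$. ∎

The slots with $p=0$ form an identity block of $\Gamma$. So do the slots with $q=0$, and these also have $\Gamma_{0t}=0$.

### B.3 The two worlds

In **world 1**, $\theta^\star=0$ and the known level is $p$.

In **world 2**, the known level is $q$. We draw $g_0\sim\mathcal N(0,9n\Lambda)$, and let $\theta^\star$ have first coordinate $r/\sqrt{\lambda_1}$, coordinates $2,\dots,k$ equal to zero, and tail
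$$\theta_{\rm tail}=-\frac{4r}{L\tau^2}\,g_0.$$
By (2),
$$\mathbb E\|\theta_{\rm tail}\|^2=\frac{144nr^2}{L^2\tau^2}\le0.36B^2. \tag{4}$$
The ratio of $\|\theta_{\rm tail}\|^2$ to its mean has variance $2/\rho=o(1)$, and $r^2/\lambda_1\le B^2/2$. So $\|\theta^\star\|\le B$ with probability $1-o(1)$. Note that $\theta^\star$ determines $g_0$.

In each world, the augmenter first draws the known levels and stamps of $T$ slots. If fewer than $n$ have known level $0$, it adds nothing. Otherwise it assigns the standard examples to $n$ of those slots. It then fills the remaining slots in the order of Lemma 2, as follows.

1. Draw the first $k$ coordinates from their law under $P_{\mathsf x}$. This gives $a_t$.
2. Draw $g_t$ from its conditional law in a centered Gaussian family with $\operatorname{Cov}(g_s,g_t)=\Gamma_{st}\Lambda$. The conditioning is on the tails already drawn and, in world 2, on $g_0$.
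3. Submit the input and observe $y_t$.
4. Draw the other level from its conditional law in Section B.1, given $a_t$, $y_t$ and the known level.

Step 4 is also applied to the standard examples. The augmenter stops as soon as (G2) or (G3) is violated. It also stops rather than submit an input of squared norm above $n^4\operatorname{tr}\Sigma$.

By Lemma 2 and (3), step 2 uses only information available before $y_t$ is drawn. Until the augmenter stops, the covariance it needs is positive semidefinite, by the argument of Section B.2 with $t$ treated as a non-mover. The remark after Lemma 2 shows that independent standard inputs have exactly the law prescribed for level $0$. Both augmenters are therefore valid.

### B.4 Comparing the pools

Define an *idealized* version of each world by changing only how targets are drawn, for both standard and extra examples. In world 1, draw $y_t\sim\psi_{a_t}$. In world 2, draw $y_t\sim\mathcal N(a_tz_{q_t},1)$, with $q_t=0$ for standard examples.

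By the two descriptions in Section B.1, both idealized worlds generate a script with the same law. (If the augmenter stops, complete the script without generating further tails.) The script is independent of the Gaussian randomness used for the tails. Given a good script, the tails are therefore jointly Gaussian with covariances $\Gamma_{st}\Lambda$ in both worlds, before the norm cutoff is imposed.

Each generated input contributes at most $\operatorname{tr}\Sigma$ in expected squared norm, so some input exceeds the cutoff with probability at most $T/n^4$. With Lemma 1, this shows that the two idealized pools are within total variation distance $o(1)$.

We compare each idealized world with its real version by the chain rule for KL divergence. Only the target distributions contribute.

**World 1.** The real targets are $\mathcal N(0,1)$. The slopes $z_j$ are symmetric about zero under $\nu$, so
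$$\chi^2\big(\psi_a\,\|\,\mathcal N(0,1)\big)=\sum_{i,j}\nu_i\nu_j\big(\cosh(a^2z_iz_j)-1\big)\le\Big(\frac{5n}T\Big)^2\big(\cosh(a^2r^2)-1\big).$$
For $r\le1/40$,
$$\mathbb E\cosh(a^2r^2)=\tfrac12\big[(1-2r^2)^{-1/2}+(1+2r^2)^{-1/2}\big]\le1+2r^4.$$
Thus $\mathrm{KL}(\text{idealized}\,\|\,\text{real})\le50n^2r^4/T$, which is $o(1)$ by (2).

**World 2.** The real target has mean $x_t^\top\theta^\star=ra_t+\theta_{\rm tail}^\top g_t$. We may ignore the norm cutoff, since it only removes nonnegative terms from the chain rule. Condition on the idealized script. For every generated slot, (3) gives
$$\mathbb E\,x_t^\top\theta^\star=ra_t-\frac{4r}{L}\cdot\frac{a_tq_t}2=a_tz_{q_t}.$$
Also,
$$\operatorname{Var}(g_0^\top g_t)=(\Gamma_{00}+\Gamma_{0t}^2)\operatorname{tr}\Lambda^2\le2\Gamma_{00}\tau^4/\rho.$$
By (4), it follows that $\mathbb E(x_t^\top\theta^\star-a_tz_{q_t})^2\le0.72\,b^2/\rho$. Hence
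$$\mathrm{KL}(\text{idealized}\,\|\,\text{real})\le0.36\,Tb^2/\rho\le0.02 .$$

By Pinsker's inequality, the two real pools are within total variation distance $0.1+o(1)$.

### B.5 Completing the proof

Given a predictor $\hat f$, let $\hat r=\mathbb E_{P_{\mathsf x}}[a\hat f(x)]$. If $\hat f$ is not square integrable, its error is infinite and we set $\hat r=0$. By Cauchy–Schwarz, $R(\hat f)\ge\hat r^2$ in world 1 and $R(\hat f)\ge(\hat r-r)^2$ in world 2.

The total variation bound gives
$$\Pr\nolimits_1(\hat r\ge r/2)+\Pr\nolimits_2\big(\hat r<r/2,\ \|\theta^\star\|\le B\big)\ge0.9-o(1).$$
For large $n$, one of the two terms exceeds $0.4$. If it is the second, averaging over $g_0$ gives a fixed $\theta^\star$ in the ball for which the probability is at least $0.4$. In either case, $R(\hat f)\ge r^2/4$ with probability at least $0.4$. The lower bound in (2), with the scale $\sigma$ restored, proves the theorem. ∎

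## C Proof of Proposition 2

Let $V$ be the sum of $x_tx_t^\top$ over the pool. For a target-blind augmenter, the noise is independent of all the inputs. Conditionally on the inputs, the first coordinate of the ridge estimate has squared bias plus variance at most
$$e_1^\top(V+I)^{-2}e_1+e_1^\top(V+I)^{-1}V(V+I)^{-1}e_1=e_1^\top(V+I)^{-1}e_1.$$

Write the standard inputs as $x_i=a_ie_1+g_i$ with $g_i\perp e_1$. Put $A=\sum_ia_i^2$ and $G=\sum_ia_ig_i$, so that $e_1=(\sum_ia_ix_i-G)/A$. For every $v$, Cauchy–Schwarz gives
$$(e_1^\top v)^2\le\big(1/A+\|G\|^2/A^2\big)\,v^\top(V+I)v.$$
Hence $e_1^\top(V+I)^{-1}e_1\le1/A+\|G\|^2/A^2$, whose expectation is $2\,\mathbb E[1/A]=2/(n-2)$. The other coordinates contribute at most $1/D$ to the test error. ∎

## D Analysis of the Consensus Estimator

### D.1 Proof of Theorem 2

Fix $w$ and list the examples in the order in which they were generated. The exponential defining $Z(\theta^\star)$ is then a mean-one martingale evaluated at a bounded stopping time. So $\mathbb EZ(\theta^\star)=1$. By Markov's inequality, with probability at least $1-\delta$,
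$$Z(\hat\theta_{\rm con})\le Z(\theta^\star)\le1/\delta. \tag{5}$$
The rest of the argument is deterministic.

Fix $S$ and $j\ge0$. Put $K=K_\star$, $\lambda=2^j\sigma^2/B^2$ and $u=(\theta^\star-\hat\theta_{\rm con})/2$, so that $\|u\|\le B$. Define
$$C=\sigma^2(V_S+\lambda I)^{-1},\qquad d_S=\operatorname{tr}\big(V_S(V_S+\lambda I)^{-1}\big),\qquad\gamma_S=\log\det(I+V_S/\lambda).$$
Let $Q$ be the law of $w_i=u+\xi_i$ for $i=1,\dots,K$, with the $\xi_i$ independent $\mathcal N(0,C)$. Comparing $Q$ with the $(K,j)$ component of $\Pi$ gives
$$2\sigma^2\,\mathrm{KL}(Q\|\Pi)\le K\big(\lambda B^2+\sigma^2\gamma_S-\sigma^2d_S\big)+2\sigma^2(K+j+1)\log2 . \tag{6}$$
The last term is at most $3K\lambda B^2$.

We use the inequality $\log\mathbb E_\Pi e^H\ge\mathbb E_QH-\mathrm{KL}(Q\|\Pi)$ twice. Apply it to $Z(\hat\theta_{\rm con})$ with $Q$, and to $Z(\theta^\star)$ with the image of $Q$ under $w\mapsto-w$. The prior is symmetric and $F_{-w}=-F_w$, so the targets cancel when we add the two bounds. Writing $\mu_t=x_t^\top u$ and $F_t=F_w(x_t)$, and using (5), we obtain
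$$\sum_t\mathbb E_Q\big[\mu_t^2-(F_t-\mu_t)^2\big]\le2\sigma^2\,\mathrm{KL}(Q\|\Pi)+2\sigma^2\log(1/\delta). \tag{7}$$

Since $F_t$ lies between the smallest and largest of the numbers $\mu_t+x_t^\top\xi_i$, we always have
$$(F_t-\mu_t)^2\le\sum_{i=1}^K(x_t^\top\xi_i)^2. \tag{8}$$

**Examples in $S$.** By (8), their total contribution to the left side of (7) is at least $\sum_{t\in S}\mu_t^2-K\sigma^2d_S$.

**Examples outside $S$.** Suppose that the numbers $x_t^\top\xi_i$ are neither all positive nor all negative. Then the interval defining $F_t$ contains $\mu_t$. Since $F_t$ is the projection of $0$ onto that interval, $|F_t-\mu_t|\le|\mu_t|$, and the integrand in (7) is nonnegative.

For $x_t\ne0$, the remaining event has probability $2^{1-K}$ and is independent of the magnitudes $|x_t^\top\xi_i|$. By (8) and $C\preceq B^2I$, the total contribution of the examples outside $S$ is therefore at least
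$$-K2^{1-K}B^2\sum_t\|x_t\|^2\ \ge\ -K\sigma^2\ \ge\ -K\lambda B^2,$$
where the first inequality follows from the definition of $K_\star$.

Substituting these two bounds and (6) into (7), the terms in $d_S$ cancel, and
$$\sum_{t\in S}\mu_t^2\le5K\lambda B^2+K\sigma^2\gamma_S+2\sigma^2\log(1/\delta).$$
For general $\lambda\ge\sigma^2/B^2$, round up to the next value $2^j\sigma^2/B^2$. This at most doubles the first term and does not increase the second. Multiplying by $4$ gives the theorem. ∎

### D.2 Proof of Corollary 1

Let $S$ be the standard examples and write $\tau=\tau_k$.

**Error on the standard inputs.** Let $g$ be the last $d-k$ coordinates of $x$. Minkowski's inequality gives $\mathbb E\|g\|^4\le\kappa\tau^4$. By Chebyshev's inequality, $\sum_{t\in S}\|g_t\|^2\le2n\tau^2$ with probability at least $1-\kappa/n$.

On this event, Fischer's determinant inequality gives, for $\lambda\ge\sigma^2/B^2$,
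$$\log\det(I+V_S/\lambda)\le kK_\star+2n\tau^2/\lambda.$$
Apply Theorem 2 with $\delta=1/n$ and $\lambda=\max(\sigma^2/B^2,\ \sigma\tau\sqrt n/B)$. For an absolute constant $C$,
$$(\hat\theta_{\rm con}-\theta^\star)^\top V_S(\hat\theta_{\rm con}-\theta^\star)\le C\big(\bar K^2\sigma^2k+\bar K\sigma B\tau\sqrt n\big). \tag{9}$$

**From the sample to the population.** Put $c_0=1/(128\kappa)$ and assume $k\le c_0^2n$. Let
$$\mathcal V=\{v:v^\top\Sigma v=1,\ \tau\|v\|\le c_0\sqrt n\},\qquad \phi(s)=\min\{1,(4|s|-1)_+\}.$$
The function $\phi$ is $4$-Lipschitz, and $\mathbf 1\{|s|\ge\frac12\}\le\phi(s)\le16s^2$. The Paley–Zygmund inequality gives $\mathbb E\phi(x^\top v)\ge1/(2\kappa)$ for $v\in\mathcal V$.

Splitting $v$ into its first $k$ coordinates and its tail bounds the Rademacher complexity of $\{x\mapsto x^\top v:v\in\mathcal V\}$ by $\sqrt{k/n}+c_0\le2c_0$. Symmetrization and contraction then give
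$$\mathbb E\sup_{v\in\mathcal V}\Big[\mathbb E\phi(x^\top v)-\frac1n\sum_{t\in S}\phi(x_t^\top v)\Big]\le16c_0=\frac1{8\kappa}.$$
By the bounded differences inequality, the supremum is at most $1/(4\kappa)$ with probability at least $1-e^{-n/(32\kappa^2)}$. On that event, $v^\top V_Sv\ge n/(64\kappa)$ for all $v\in\mathcal V$. By homogeneity, every $v\in\mathbb R^d$ satisfies
$$v^\top\Sigma v\le\frac{64\kappa}n\,v^\top V_Sv+\frac{\tau^2\|v\|^2}{c_0^2n}.$$
Take $v=\hat\theta_{\rm con}-\theta^\star$, which has norm at most $2B$, and apply (9). ∎
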